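\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage{algorithm,algpseudocode,braket}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\HD}{HD}
\DeclareMathOperator{\Enc}{Enc}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Top}{Top}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\title{Maximal Quantum Advantage for Two-Party Pure Differential Privacy with Malicious Parties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that quantum communication can give the largest possible gain in accuracy for two-party pure differential privacy, with information-theoretic security against arbitrary malicious parties. For every constant $\eps_1$, we construct a sensitivity-one function of two $n$-bit strings on which every classical pure $\eps_1$-private protocol has error $\Omega(n)$, even if the parties follow the protocol. For every fixed $\eps>0$, a pure $\eps$-private quantum protocol estimates it with expected error at most $2/\sinh\eps+o(1)$.

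An advantage remains when only the classical protocol is allowed approximate privacy. For a second function, the pure quantum error is $O(\sqrt{n\log n})$ and the classical error is $\Omega(n)$ whenever $\delta\le n^{-C}$, where $C$ depends on the privacy parameters. These two functions are built from error-correcting codes. We also treat a standard statistic, the count of the most popular of $k$ items. Under pure privacy with $\eps<1$, its quantum error is $\widetilde O(k^{3/4}/\eps)$ and its classical error is $\Omega(\min\{n,k/\eps\})$.
\end{abstract}

\section{Introduction}

A curator who sees all the data can release any statistic of sensitivity one with $\eps$-differential privacy (DP) and error $O(1/\eps)$~\cite{DMNS}. When the data are split between Alice and Bob, and each must be protected from the other, much of this accuracy can be lost. McGregor et al.~\cite{MMPRTV} proved that classical protocols need error $\widetilde\Omega(\sqrt n)$ for the Hamming distance of $n$-bit strings. For small constant $\eps$, they also gave a function that needs error $\Omega(n)$ under pure DP. Computational assumptions remove these losses~\cite{MPRV}.

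Alabi and Khabiboulline~\cite{AK} asked whether the losses are caused by information-theoretic privacy or by classical communication. They estimate Hamming distance with constant error using quantum messages. Their parties must be honest in Klauck's sense~\cite{Klauck}: they send exactly the prescribed states and never stop early. A party that measures the first message and aborts breaks the protocol. For arbitrary deviations, which they call the \emph{retention-robust} (RR) model, they give a classical baseline and leave the existence of a quantum advantage open. We study the following question.
\begin{quote}
\emph{Over all functions of sensitivity one, how much accuracy can quantum communication gain when either party may cheat arbitrarily?}
\end{quote}
Such a function has a range of length at most $2n$, so the answer cannot exceed constant versus linear error. We show that under pure privacy this gap is attained.

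\subsection{Contributions}

\begin{enumerate}
\item We separate quantum from classical pure DP by $O(1)$ versus $\Omega(n)$ error. The quantum parties may be malicious. The classical parties are honest and may have an arbitrarily larger constant privacy budget.
\item We separate pure quantum DP from approximate classical DP by $O(\sqrt{n\log n})$ versus $\Omega(n)$ error, for sufficiently small inverse-polynomial $\delta$.
\item We give a polynomial advantage under pure DP for the count of the most popular item.
\item We show that the advantage has limits. For small constant $\eps$, some function needs error $\Omega(n)$ in the RR model under pure privacy.
\end{enumerate}

\subsection{Main Results and Implications}

\begin{table*}[!t]
\caption{Expected error for functions of sensitivity one. Quantum protocols have pure privacy against malicious parties. Classical lower bounds hold for honest parties.}
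\label{tab:results}
\centering\footnotesize
\begin{tabular}{@{}lllll@{}}
\toprule
Function & Records & Quantum error & Classical error & Reference\\
\midrule
Coded search & bits & $\le 2/\sinh\eps+3/n$ & $\Omega(n)$ for $\delta=0$ & Theorem~\ref{thm:pure}\\
Sum of coded cosines & bits & $O(\sqrt{n\log n})$ & $\Omega(n)$ for $\delta\le n^{-C}$ & Theorem~\ref{thm:approx}\\
Top count, $\eps<1$ & $k$ bits & $\widetilde O(k^{3/4}/\eps)$ & $\Omega(\min\{n,k/\eps\})$ for $\delta=0$ & Theorem~\ref{thm:top}\\
Coded inner product, small $\eps$ & bits & $\Omega(n)$ & $\Omega(n)$ for $\delta=0$~\cite{MMPRTV} & Corollary~\ref{cor:limits}\\
\bottomrule
\end{tabular}
\end{table*}

Table~\ref{tab:results} lists the bounds. We write RR-QDP for quantum differential privacy in the RR model.

\begin{theorem}[Informal version of Theorem~\ref{thm:pure}]
For every constant $\eps_1>0$, there is a polynomial-time computable function of sensitivity one on $\{0,1\}^n\times\{0,1\}^n$ with the following properties. For every fixed $\eps>0$, it has a pure $\eps$-RR-QDP protocol with error at most $2/\sinh\eps+o(1)$. Every classical pure $\eps_1$-DP protocol for it has error $\Omega(n)$.
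\end{theorem}

The quantum error bound is the one that~\cite{AK} obtains for Hamming distance. Here it holds without any assumption on the other party, and the classical error is within a constant factor of the error of not communicating. The protocol needs no shared entanglement or other setup. Our function is not Hamming distance, and we make no claim about that function.

\begin{theorem}[Informal version of Theorem~\ref{thm:approx}]
For all constants $\eps_0,\eps_1>0$, there are a constant $C$ and a function of sensitivity one on $\{0,1\}^n\times\{0,1\}^n$ with the following properties. It has a constant-round pure $\eps_0$-RR-QDP protocol with error $O(\sqrt{n\log n})$. Every classical $(\eps_1,n^{-C})$-DP protocol for it has error $\Omega(n)$.
\end{theorem}

This covers every negligible $\delta$. Applying the theorem to the first $\lfloor n^{1/C}\rfloor$ bits of the inputs also gives a polynomial advantage for all $\delta\le1/n$.

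\subsection{Main Techniques}

\paragraph{Short conversations remove $\delta$}
If Alice sends $q$ qubits, the final state of any adversary is at most $4^q$ times the state it would hold had she sent only noise. A small probability of sending noise therefore absorbs any privacy failure of probability well below $4^{-q}$. This argument does not restrict the adversary, and it does not depend on the number of rounds.

\paragraph{Codes make $\delta$ exponentially small}
Alice can decode her input to a nearby codeword with $(\eps,e^{-\Omega(\eps n)})$-DP. She can then spend $\Omega(\eps n)$ qubits on the decoded message and still have pure privacy. This is enough for a distributed Grover search. For the second separation we use codes of logarithmic length. There we need a constant-factor saving in communication, which we obtain from a geometric phase.

\paragraph{Classical bounds for every constant $\eps$}
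When $\eps$ is large, a classical protocol may reveal most of the input, so a linear communication lower bound does not suffice. We use the fact that each input bit stays slightly unpredictable given the transcript. Our Fourier estimate for such sources fails only with probability $e^{-\Omega(n)}$, at a rate independent of the frequency. It therefore survives restriction to a code of high rate.

\subsection{Comparison to Previous Lower Bounds}

The linear lower bound of~\cite{MMPRTV} uses a function with high classical communication complexity, evaluated on codewords. Our functions follow that design. The quantum limit on the design is a trace-norm bound (Proposition~\ref{prop:trace}). It keeps the inner product modulo two hard, but permits the functions that we use.

\subsection{Organization of the Paper}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:models} fixes the models. Section~\ref{sec:coded} defines coded functions, and Section~\ref{sec:protocols} gives their quantum protocols. Section~\ref{sec:classical} proves the classical lower bounds and the two separations. Section~\ref{sec:top} treats the top count and the quantum lower bounds. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} discuss the scope of the results.

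\section{Related Work}
\label{sec:related}

\subsection{Classical two-party privacy}

McGregor et al.~\cite{MMPRTV} connected two-party DP to communication complexity and to Santha--Vazirani sources~\cite{SV}. We use both connections. Haitner et al.\ showed that sufficiently accurate computationally private protocols for inner product imply key agreement~\cite{HMST} or oblivious transfer~\cite{HMSTY}.

Our decoding step is an instance of propose-test-release, due to Dwork and Lei~\cite{DL}. Turning approximate DP into pure DP by mixing with a uniform output is a known classical device; see~\cite{LWMW}. The proof of Lemma~\ref{lem:fourier} adapts the coordinate-by-coordinate Fourier argument of Rao and Yehudayoff~\cite{RY}.

\subsection{Quantum privacy and communication}

The closest work is~\cite{AK}, from which we take the RR model. Quantum DP and the privacy of depolarizing noise are studied in~\cite{ZY,HRF}. Yoshida~\cite{Yoshida} compares classical and quantum mechanisms in the local model. Gilboa et al.~\cite{Gilboa} observe that short quantum messages limit the total number of bits an attacker learns. That guarantee is weaker than DP, since it protects no particular record.

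Our protocols use distributed quantum search~\cite{BCW}, maximum finding~\cite{DH}, the quantum one-time pad~\cite{AMTW} and Schumacher compression~\cite{Schumacher}. Lemma~\ref{lem:loop} is a one-qubit form of the closed-loop phase gates used in ion traps~\cite{SM}.

\section{Models and QDP Preliminaries}
\label{sec:models}

Alice holds $x$ and Bob holds $y$, each consisting of $n$ records. Records are bits unless we say otherwise, and $x\sim x'$ means that $x$ and $x'$ differ in one record. A function has \emph{sensitivity one} if changing one record of either input changes it by at most $1$. We write $\HD$ for Hamming distance, $\clip_I$ for projection onto an interval $I$, and $z_+=\max\{z,0\}$. The binary entropy $H$ and the relative entropy $\KL$ are in nats.

In a quantum protocol, the number of messages and their lengths are fixed in advance. A classical bit counts as a qubit that is measured on receipt. As in~\cite{AK}, exact local sampling and exact local unitaries are allowed. Honest parties must output the same value. The \emph{error} of a protocol is its expected absolute error in an honest execution, maximized over inputs.

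\begin{definition}[Pure RR-QDP~\cite{AK}]
A corrupted Bob is any finite-dimensional interactive quantum strategy. He may start with side information that does not depend on $x$, send arbitrary messages, keep arbitrary registers and stop at any time. Let $\rho_x$ be his final state when Alice is honest with input $x$. A protocol is \emph{pure $\eps$-RR-QDP} if $\rho_x\preceq e^\eps\rho_{x'}$ for every corrupted Bob and all $x\sim x'$, and the same holds with the parties exchanged.
\end{definition}

\begin{definition}[Classical DP]
A classical protocol is \emph{$(\eps,\delta)$-DP} if the transcript $T$ of an honest execution, including public coins, satisfies
\[
\Pr[T\in S\mid x,y]\le e^\eps\Pr[T\in S\mid x',y']+\delta
\]
for all $S$, whenever $(x,y)$ and $(x',y')$ differ in one record. It is \emph{pure} if $\delta=0$.
\end{definition}

This condition follows from privacy of the views of honest parties, since each view contains the transcript. We write classical proofs for discrete transcripts. We use the standard factorization
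\begin{equation}
\Pr[T=t\mid x,y]=A_t(x)B_t(y).
\label{eq:rect}
\end{equation}
Given $t$, the two outputs are independent and each depends only on its owner's input. A common output is therefore a function of $t$.

A \emph{geometric variable} with parameter $\eps$ has $\Pr[G=j]=\frac{1-\lambda}{1+\lambda}\lambda^{|j|}$ for $j\in\mathbb Z$, where $\lambda=e^{-\eps}$. It satisfies $\E|G|=1/\sinh\eps$ and $\Pr[G\ge r]\le e^{-\eps r}$.

\section{The Coded Functionality}
\label{sec:coded}

Fix a redundancy $\zeta\in(0,1]$. There is a constant $\kappa=\kappa(\zeta)>0$ such that, for all large $\ell$, there is a binary code $\Enc(u)=(u,\pi(u))$ with message length $\ell$, block length $d$ and minimum distance at least $4r+2$, where
\[
d=\ell+\lfloor\zeta\ell\rfloor,\qquad r=\lfloor\kappa\ell\rfloor .
\]
The code can be decoded from $2r$ errors in polynomial time. For example, take an expander code of high rate~\cite{SS}, shortened and put in systematic form.

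For $x\in\{0,1\}^d$, let $D(x)$ be its distance from the code. Let $u(x)$ be the message of the nearest codeword if $D(x)\le2r$, and $0^\ell$ otherwise. Define the \emph{height}
\[
h(x)=r-\min\{D(x),2r\}\in[-r,r].
\]
A \emph{kernel} $F:\{0,1\}^\ell\times\{0,1\}^\ell\to[-1,1]$ defines the coded function
\begin{equation}
f_F(x,y)=F\bigl(u(x),u(y)\bigr)\,\frac{h(x)_+\,h(y)_+}{r}.
\label{eq:coded}
\end{equation}
On codewords, $f_F(\Enc u,\Enc v)=rF(u,v)$.

The \emph{noisy decoder} $M_\eps(x)$ draws a geometric variable $G$ with parameter $\eps$ and outputs $(S,\hat u)$, where
\[
S=\clip_{[-1,2r]}(h(x)+G),\qquad
\hat u=\begin{cases}u(x),&S\ge0,\\0^\ell,&S=-1.\end{cases}
\]

\begin{lemma}[Sensitivity and decoding]
\label{lem:decoder}
The function $f_F$ has sensitivity one, and $M_\eps$ is $(\eps,e^{-\eps r})$-DP.
\end{lemma}

\begin{proof}
Let $x\sim x'$, so that $|h(x)-h(x')|\le1$. If $u(x)=u(x')$, then~\eqref{eq:coded} changes by at most $1$. Also, $M_\eps(x)$ and $M_\eps(x')$ apply the same map to $h(x)+G$ and $h(x')+G$, whose laws have ratio at most $e^\eps$.

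Suppose $u(x)\ne u(x')$. The two strings cannot both be within $2r$ of the code, by the minimum distance, and they cannot both be farther. Their distances are therefore $2r$ and $2r+1$, and $h(x)=h(x')=-r$. Both values of $f_F$ vanish, and the two outputs of $M_\eps$ agree unless $G\ge r$. A change in $y$ is symmetric.
\end{proof}

\section{Retention-Robust Realizations}
\label{sec:protocols}

\subsection{Privacy}

A party is in \emph{blank mode} if every message it sends is a fresh, uniformly random computational basis state of the scheduled length.

\begin{theorem}[Pure privacy from short conversations]
\label{thm:purify}
Suppose Alice sends at most $q$ qubits in total. Suppose she draws $z\leftarrow M(x)$ from a classical $(\eps,\delta)$-DP mechanism with finitely many outputs, and then follows a strategy that depends only on $z$. Assume that
\[
\eta=\frac{4^q\delta}{e^\eps-1}\le1 .
\]
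Modify her strategy so that, with probability $\eta$, she uses blank mode for the whole execution. Then $\rho_x\preceq e^\eps\rho_{x'}$ for every corrupted Bob and all $x\sim x'$.
\end{theorem}

\begin{proof}
Fix a corrupted Bob. Let $\sigma_z$ be his final state when Alice follows the strategy for $z$, and let $\sigma_*$ be his final state when she is in blank mode.

Suppose Alice follows the strategy for $z$, but applies a fresh uniformly random Pauli operator to each outgoing qubit and never uses the keys again. Averaged over the keys, this discards each message and replaces it by a maximally mixed state. Nothing from her registers then reaches Bob, so his final state is $\sigma_*$. With probability $4^{-q}$ or more, all the Pauli operators are the identity. Hence
\[
\sigma_z\preceq4^q\sigma_*\qquad\text{for every }z.
\]
Let $p_x$ be the law of $M(x)$. Then $\sum_z(p_x(z)-e^\eps p_{x'}(z))_+\le\delta$ and $\rho_x=(1-\eta)\sum_zp_x(z)\sigma_z+\eta\sigma_*$. Therefore
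\[
\rho_x-e^\eps\rho_{x'}\preceq\bigl(4^q\delta-\eta(e^\eps-1)\bigr)\sigma_*=0.\qedhere
\]
\end{proof}

\begin{algorithm}
\caption{Private Evaluation of a Coded Function}
\label{alg:main}
\begin{algorithmic}[1]
\Require Inputs $x,y\in\{0,1\}^d$; a quantum protocol $\Pi$ on $\ell$-bit inputs that ends with Bob announcing a value $\sigma$; a bound $q$ on the qubits each party sends below.
\State Independently, each party enters blank mode with probability $\eta=4^qe^{-\eps r}/(e^\eps-1)$. Otherwise it acts as follows.
\State Alice draws $(S_A,\hat u)\leftarrow M_\eps(x)$.
\State Bob draws $(S_B,\hat v)\leftarrow M_\eps(y)$.
\State They exchange $S_A$ and $S_B$. A string that encodes no value in $\{-1,\dots,2r\}$ is read as $-1$.
\State They run $\Pi$ on $(\hat u,\hat v)$.
\State \Return the announced values $(S_A,S_B,\sigma)$.
\end{algorithmic}
\end{algorithm}

By Lemma~\ref{lem:decoder} and Theorem~\ref{thm:purify}, Algorithm~\ref{alg:main} is pure $\eps$-RR-QDP whenever $\eta\le1$. The protocol $\Pi$ needs no security of its own. Both parties know the announced values, even in blank mode, so any function of them is a common output.

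\subsection{Constant error by search}

Set
\[
k=\lfloor n^{1/4}\rfloor,\quad w=\lfloor n/(2k)\rfloor,\quad \ell=kw,\quad m=4k+1.
\]
Split $u,v\in\{0,1\}^\ell$ into $k$ segments $u^j,v^j$ of $w$ bits. Call segment $j$ a \emph{hit} if $m$ divides $\HD(u^j,v^j)$. Let $F_{\rm or}(u,v)$ be $1$ if there is a hit and $0$ otherwise. Since $d\le2\ell\le n$, we can define $f_n^{\rm or}$ as $f_{F_{\rm or}}$ applied to the first $d$ bits of each input.

\begin{proposition}
\label{prop:or}
Fix $\zeta$. For all large $n$ and all $\eps\ge n^{-1/9}$, the function $f_n^{\rm or}$ has a pure $\eps$-RR-QDP protocol with error at most $2/\sinh\eps+3/n$.
\end{proposition}

\begin{proof}
Grover search decides whether there is a hit, with failure probability $n^{-2}$, using $O(\sqrt k\log n)$ queries. Bob runs it as in~\cite{BCW}. For each query he sends the index register. Alice appends $\hat u^j$ coherently and returns both registers. Bob applies the phase and sends them back. Alice erases $\hat u^j$ and returns the index. With this protocol as $\Pi$,
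\[
q=O\bigl(\sqrt k\,(w+\log k)\log n\bigr)=O(n^{7/8}\log n).
\]
Since $\eps r=\Omega(n^{8/9})$, we have $\eta\le n^{-2}$ for large $n$. This gives privacy.

The parties output $\sigma\bar S_A\bar S_B/r$, where $\sigma\in\{0,1\}$ and $\bar S=\clip_{[0,r]}S$. With probability at least $1-3n^{-2}$, neither party is blank and $\Pi$ is correct. In that event the output equals $F_{\rm or}(u(x),u(y))\bar S_A\bar S_B/r$, because $(\hat u,\hat v)=(u(x),u(y))$ whenever $\bar S_A\bar S_B\ne0$. This value is within $|G_A|+|G_B|$ of $f_n^{\rm or}(x,y)$, where $G_A,G_B$ are the two geometric variables. In every other event the error is at most $r\le n$.
\end{proof}

\subsection{A variation with short blocks}

Let $X,Y,Z$ be the Pauli matrices, and write $R_X(t)=e^{-itX/2}$ and $R_Y(t)=e^{-itY/2}$. For small $\alpha>0$, define small angles $\alpha',\alpha''$ by $\tan\alpha'=\sin\alpha/\cos^2\alpha$ and $\sin\alpha''=\sin\alpha\cos\alpha$. For $a,b\in\{\pm1\}$, put
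\[
W_{a,b}=R_Y(-b\alpha'')\,R_X(-a\alpha')\,R_Y(b\alpha)\,R_X(a\alpha).
\]

\begin{lemma}[A closed loop]
\label{lem:loop}
We have $W_{a,b}\ket0=e^{iab\varphi}\ket0$, where $\varphi=\alpha^2/2+O(\alpha^3)$. After each of the four rotations, the weight on $\ket1$ is at most $\alpha^2/2$.
\end{lemma}

\begin{proof}
For $a=b=1$, the Bloch vector moves from $(0,0,1)$ to $(0,-\sin\alpha,\cos\alpha)$ and then to $(\sin\alpha\cos\alpha,-\sin\alpha,\cos^2\alpha)$. The third rotation sets the second coordinate to zero, and the fourth sets the first to zero. Both increase the third coordinate. That coordinate is thus always at least $\cos^2\alpha$, which gives the weight bound, and $W_{1,1}\ket0=e^{i\varphi}\ket0$ for some $\varphi$.

Both $\alpha'$ and $\alpha''$ equal $\alpha+O(\alpha^3)$. Expanding the group commutator gives $W_{1,1}=I+i\alpha^2Z/2+O(\alpha^3)$, which determines $\varphi$. Complex conjugation changes the sign of $a$, and conjugation by $Z$ changes both signs. This gives the other three cases.
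\end{proof}

Define the kernel
\[
F_{\cos}(u,v)=\cos\bigl(\varphi\,(\ell-2\HD(u,v))\bigr).
\]
For a constant $K$, take $\ell=\lceil K\ln n\rceil$. Split the inputs into $N=\lfloor n/d\rfloor$ blocks of $d$ bits, ignoring any remaining bits. Let $f_n^{\cos}$ be the sum of $f_{F_{\cos}}$ over the $N$ pairs of corresponding blocks. It has sensitivity one.

\begin{proposition}
\label{prop:cos}
Fix $\zeta$ and $\eps_0>0$. There is a choice of $\alpha$, with $0<\varphi<\pi/4$, such that for every large enough constant $K$ and all large $n$, the function $f_n^{\cos}$ has a constant-round pure $\eps_0$-RR-QDP protocol with error $O(\sqrt{n\log n})$.
\end{proposition}

\begin{proof}
\emph{The protocol $\Pi$.} Alice prepares a control qubit $\ket+$ and $\ell$ qubits $\ket0$. Controlled on the first qubit, the parties apply $W_{a,b}$ to qubit $j$, with $a=(-1)^{u_j}$ and $b=(-1)^{v_j}$. Alice applies the $X$ rotations and Bob the $Y$ rotations, so three messages suffice. Bob measures $X$ on the control and announces the result $\sigma\in\{\pm1\}$. By Lemma~\ref{lem:loop}, $\E\sigma=F_{\cos}(u,v)$.

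Now compress the three messages. The sender measures whether the $\ell$ qubits have Hamming weight at most $\alpha^2\ell$, and resets them to $\ket{0^\ell}$ if not. They then lie in a fixed subspace of dimension at most $e^{H(\alpha^2)\ell}$, and only that subspace is transmitted. On the states of the uncompressed protocol, each test fails with probability at most $e^{-\alpha^2\ell/6}$, by the Chernoff bound. Each compression therefore moves those states by $O(e^{-\alpha^2\ell/12})$ in trace distance, and
\[
\E\sigma=F_{\cos}(u,v)+O(e^{-\alpha^2\ell/12}).
\]

\emph{Privacy.} Run Algorithm~\ref{alg:main} with parameter $\eps_0$ on all blocks in parallel, with independent randomness. Choose $\alpha$ small enough that $0<\varphi<\pi/4$ and $16H(\alpha^2)\le\eps_0\kappa$. Each party sends at most two compressed registers per block, so for large $\ell$,
\[
4^q\le e^{4H(\alpha^2)\ell+O(\log\ell)}\le e^{\eps_0r/2}.
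\]
Thus $\eta=O(e^{-\eps_0r/2})$, and the protocol for one block is pure $\eps_0$-RR-QDP. Adjacent inputs differ in only one block. An adversary can simulate the honest party on all other blocks, so the whole protocol has the same guarantee.

\emph{Accuracy.} Let $\lambda=e^{-\eps_0}$. Define $\psi(j)=j_+$ for $j\ne0$, and $\psi(0)=-\lambda/(1-\lambda)^2$. For every integer $h$,
\begin{align*}
\E(h+G)_+-h_+&=\sum_{j\ge1}j\Pr[G=|h|+j]\\
&=\frac{\lambda}{(1-\lambda)^2}\Pr[h+G=0].
\end{align*}
Hence $\E\psi(h+G)=h_+$. Clipping at $-1$ changes nothing, and clipping at $2r$ matters only if $G>r$. So $\E\psi(S_A)=h(x)_++O(e^{-\eps_0r})$, and likewise for Bob.

The parties output the sum over blocks of $\sigma\psi(S_A)\psi(S_B)/r$. These terms are independent and have magnitude $O(r)$. If neither party is blank, a term vanishes unless $\Pi$ was run on $(u(x),u(y))$. The bias of each term is therefore
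\[
O\bigl(r\,(\eta+e^{-\alpha^2\ell/12}+e^{-\eps_0r})\bigr),
\]
which is at most $1/n$ for large $K$ and $n$. The standard deviation of the sum is $O(r\sqrt N)=O(\sqrt{n\log n})$.
\end{proof}

\section{Classical Lower Bounds}
\label{sec:classical}

Fix the classical privacy parameter $\eps_1$. Put $\eps_*=\eps_1+\ln2$ and $p=1/(1+e^{\eps_*})$. Choose $\gamma\in(0,1/2)$ with $H(\gamma)\le p/4$, and set
\begin{equation}
c=\frac{p\gamma}{64},\qquad\zeta=\frac{c}{16\eps_*}.
\label{eq:constants}
\end{equation}
Throughout this section the code has this redundancy $\zeta$.

\subsection{Inputs given the transcript}

Call a distribution on bit strings \emph{unpredictable} if each bit, given all the others, takes each value with probability at least $p$. These are the strong Santha--Vazirani sources. The property is preserved by taking marginals and by fixing coordinates. On $w$ bits, it implies that every string has probability at most $e^{-pw}$.

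Call a distribution $P'$ on $\{0,1\}^\ell$ \emph{nearly unpredictable} if $P'\le e^{c\ell/8}P$ pointwise for some unpredictable $P$. Call a transcript \emph{regular} if its probability changes by a factor of at most $e^{\eps_*}$ whenever one input bit changes.

\begin{lemma}[Regular transcripts]
\label{lem:regular}
Consider a classical $(\eps_1,\delta)$-DP protocol on $d$-bit inputs.
\begin{enumerate}
\item On every input, the transcript is regular except with probability $e^{(2\eps_1+4)d}\delta$.
\item Run the protocol on $(\Enc U,\Enc V)$, with $U,V$ independent and uniform. Given any regular transcript, $U$ and $V$ are independent and nearly unpredictable.
\end{enumerate}
\end{lemma}

\begin{proof}
For adjacent input pairs $z,z'$, let $S$ be the set of transcripts with $\Pr[t\mid z]>2e^{\eps_1}\Pr[t\mid z']$. Privacy gives $\Pr[S\mid z]\le\Pr[S\mid z]/2+\delta$, so $\Pr[S\mid z]\le2\delta$. Any other input pair is at most $2d$ steps away, and so gives $S$ probability at most $e^{2d\eps_1}(2d+2)\delta$. There are $2d\cdot4^d$ choices of $(z,z')$, and $2d(2d+2)4^d\le e^{4d}$. This proves the first claim.

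By~\eqref{eq:rect}, $U$ and $V$ are independent given $t$, and $U$ has law $P'(u)\propto A_t(u,\pi(u))$. Let $P(u)\propto A_t(u,0)$. Since $t$ is regular, $P$ is unpredictable, and $A_t(u,\pi(u))/A_t(u,0)$ lies between $e^{-\eps_*\zeta\ell}$ and $e^{\eps_*\zeta\ell}$. Hence $P'\le e^{2\eps_*\zeta\ell}P=e^{c\ell/8}P$. The same argument applies to $V$.
\end{proof}

\subsection{A Fourier estimate}

The failure probability in the next lemma does not depend on $\theta$. This lets us choose the code first and the frequency afterwards.

\begin{lemma}
\label{lem:fourier}
Let $P$ be unpredictable on $\{0,1\}^w$, and let $Q$ be a distribution with $\max_yQ(y)\le e^{-pw/2}$. For every real $\theta$, except with probability $3e^{-2cw}$ over $x\sim P$,
\[
\Bigl|\E_{y\sim Q}\,e^{i\theta\HD(x,y)}\Bigr|\le2e^{-cw\sin^2\theta}.
\]
\end{lemma}

\begin{proof}
\emph{One coordinate.} For $0\le j\le w$, let
\[
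\beta_j=\E_Q\bigl[e^{i\theta\HD(x_{>j},y_{>j})}\bigm|y_{\le j}\bigr].
\]
Then $\beta_w=1$, and we must bound $|\beta_0|$. Fix $x_{>j}$ and $y_{<j}$. Let $q_b=Q(y_j=b\mid y_{<j})$, and let $z_b$ be the value of $\beta_j$ when $y_j=b$. Put $v_j=q_0q_1$ and $L=q_0|z_0|^2+q_1|z_1|^2$. Then
\[
|\beta_{j-1}|^2=L-v_j\,|z_0-e^{\pm i\theta}z_1|^2,
\]
where $x_j$ determines the sign.

The two numbers $z_0-e^{\pm i\theta}z_1$ differ by $2|z_1\sin\theta|$ in absolute value. The two numbers $e^{\mp i\theta}z_0-z_1$, which have the same moduli as the first two, differ by $2|z_0\sin\theta|$. So for one sign, $|z_0-e^{\pm i\theta}z_1|^2\ge L\sin^2\theta$. Let $g_j=g_j(x_{>j},y_{<j})$ be a value of $x_j$ giving that sign. Iterating over $j$ yields
\begin{equation}
|\beta_0|^2\le\E_{y\sim Q}\,e^{-J\sin^2\theta},\quad
J=\sum_jv_j\mathbf 1[x_j=g_j].
\label{eq:iterate}
\end{equation}

\emph{The total variance is large.} The sum $V=\sum_jv_j$ depends only on $y$. Let $R$ be the number of positions at which $y_j$ takes its less likely value given $y_{<j}$, with ties broken in a fixed way. The set of these positions determines $y$, so
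\[
Q(R\le\gamma w)\le e^{H(\gamma)w-pw/2}\le e^{-pw/4}.
\]
Position $j$ is counted in $R$ with conditional probability $\min\{q_0,q_1\}\le2v_j$. Hence $\E_Q[2^Re^{-2V}]\le1$, and
\[
Q(R>\gamma w,\ V\le\gamma w/8)\le2^{-\gamma w}e^{\gamma w/4}.
\]
Both of these bounds are at most $e^{-4cw}$.

\emph{A constant fraction of it counts.} Fix $y$ with $V>\gamma w/8$, and reveal $x\sim P$ in the order $x_w,\dots,x_1$. Each event $x_j=g_j$ has conditional probability at least $p$. Since $v_j\le1/4$,
\[
\E_Pe^{-J}\le\prod_j\bigl(1-p(1-e^{-v_j})\bigr)\le e^{-3pV/4}.
\]
Now $2cw<pV/4$, so $P(J<2cw)\le e^{-pV/2}\le e^{-4cw}$.

Altogether, $J<2cw$ has probability at most $3e^{-4cw}$ under $P\times Q$. By Markov's inequality, $Q(J<2cw)\le e^{-2cw}$ except with probability $3e^{-2cw}$ over $x$. For such $x$, inequality~\eqref{eq:iterate} gives $|\beta_0|^2\le2e^{-2cw\sin^2\theta}$.
\end{proof}

\begin{lemma}[The kernels on nearly unpredictable inputs]
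\label{lem:kernels}
Let $U,V\in\{0,1\}^\ell$ be independent and nearly unpredictable.
\begin{enumerate}
\item $|\E F_{\cos}(U,V)|\le5e^{-c\ell\sin^2(2\varphi)}$.
\item With the parameters of $F_{\rm or}$ and $n$ large, $\Pr[F_{\rm or}(U,V)=1]\ge1/82$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let the laws be $P'\le e^{c\ell/8}P$ and $Q'\le e^{c\ell/8}Q$, with $P,Q$ unpredictable.

For the first claim, note that $\max Q'\le e^{-p\ell/2}$. Apply Lemma~\ref{lem:fourier} to $P$ and $Q'$, with $w=\ell$ and $\theta=2\varphi$. The exceptional set has $P'$-probability at most $3e^{-c\ell}$, and the claim follows.

For the second, reveal the segments of $U$ and $V$ in order. Let $P'_j,Q'_j,P_j,Q_j$ be the laws of segment $j$ given the earlier segments, and put
\[
\Delta_j=\KL(P'_j\|P_j)+\KL(Q'_j\|Q_j).
\]
By the chain rule, $\sum_j\E\Delta_j\le c\ell/4$. Call $j$ \emph{good} if $\Delta_j\le cw/2$; this is determined by the earlier segments. By Markov's inequality, $\sum_j\Pr[j\text{ good}]\ge k/2$.

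We show that a good segment is a hit with conditional probability at least $1/(8m)$. We use the standard inequality
\begin{equation}
\mu'(S)\le\frac{\KL(\mu'\|\mu)+\ln2}{\ln(1/\mu(S))}.
\label{eq:kl}
\end{equation}
At most $2e^{pw/2}$ strings have $Q'_j$-probability above $e^{-pw/2}/2$. Their total $Q_j$-probability is at most $2e^{-pw/2}$, so by~\eqref{eq:kl} their total $Q'_j$-probability is at most $1/2$ for large $w$. Let $Q''$ be $Q'_j$ conditioned on the other strings. Then $\max Q''\le e^{-pw/2}$ and $Q'_j\ge Q''/2$.

Apply Lemma~\ref{lem:fourier} to $P_j$ and $Q''$ at the frequencies $\theta=2\pi s/m$, for $1\le s<m$. Since $m$ is odd, $\sin^2\theta\ge4/m^2$. The exceptional sets have total $P_j$-probability at most $3me^{-2cw}$. By~\eqref{eq:kl}, their $P'_j$-probability is at most $1/4+o(1)\le1/2$. For every other $x$, Fourier inversion gives
\[
\Pr_{y\sim Q''}[m\text{ divides }\HD(x,y)]\ge\frac1m-2e^{-4cw/m^2}\ge\frac1{2m},
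\]
because $w/m^2=\Omega(n^{1/4})$. A good segment is thus a hit with probability at least $1/(8m)\ge1/(40k)$.

Let $\xi$ be the probability that some segment is a hit. Summing over the position of the first hit,
\[
\xi\ge\frac1{40k}\sum_j\bigl(\Pr[j\text{ good}]-\xi\bigr)\ge\frac{1/2-\xi}{40}.
\]
Hence $\xi\ge1/82$.
\end{proof}

\subsection{Advantage}

\begin{theorem}[Constant versus linear error]
\label{thm:pure}
Fix $\eps_1>0$ and take $\zeta$ from~\eqref{eq:constants}. The function $f_n^{\rm or}$ has sensitivity one and is computable in polynomial time. For all large $n$:
\begin{enumerate}
\item for every $\eps\ge n^{-1/9}$, it has a pure $\eps$-RR-QDP protocol with error at most $2/\sinh\eps+3/n$;
\item every classical pure $\eps_1$-DP protocol for it has error $\Omega(n)$, with a constant depending only on $\eps_1$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:decoder} and Proposition~\ref{prop:or}, only the lower bound remains. Fix the unused input bits, and run the classical protocol on independent uniform codewords. The correct answer is $r$ if there is a hit and $0$ otherwise. By Fourier inversion and a union bound, the probability of a hit is at most $k(1/m+\cos^w(\pi/m))\le1/2$.

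Let $E$ be the event that the output is below $r/2$. Let $\xi$ be the probability that the output is wrong by at least $r/2$. Then $\Pr[E]\ge1/2-\xi$. The event $E$ is determined by the transcript, and every transcript is regular because $\delta=0$. Lemmas~\ref{lem:regular} and~\ref{lem:kernels} give
\[
\xi\ge\Pr[E\text{ and a hit}]\ge\frac{\Pr[E]}{82}\ge\frac{1/2-\xi}{82}.
\]
So $\xi\ge1/166$, and the error is at least $r/332=\Omega(n)$.
\end{proof}

\begin{theorem}[Pure quantum versus approximate classical privacy]
\label{thm:approx}
For all $\eps_0,\eps_1>0$ there are constants $\zeta,\alpha,K,C$ such that $f_n^{\cos}$ has sensitivity one and, for all large $n$:
\begin{enumerate}
\item it has a constant-round pure $\eps_0$-RR-QDP protocol with error $O(\sqrt{n\log n})$;
\item every classical $(\eps_1,n^{-C})$-DP protocol for it has error $\Omega(n)$.
\end{enumerate}
The implied constants depend only on $\eps_0$ and $\eps_1$.
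\end{theorem}

\begin{proof}
Take $\zeta$ from~\eqref{eq:constants}, and then $\alpha$ from Proposition~\ref{prop:cos}. Take $K$ large enough for that proposition and for $e^{-c\ell\sin^2(2\varphi)}\le n^{-2}$. Since $d=O(\log n)$, we can choose $C$ so that $e^{(2\eps_1+4)d}n^{-C}\le n^{-2}$. Proposition~\ref{prop:cos} gives the first claim.

Write $F=F_{\cos}$. Let $\mu_0$ be the uniform distribution on message pairs $(u,v)$. Its moments are
\[
\bar F:=\E_{\mu_0}F=\cos^\ell\varphi,\qquad
\E_{\mu_0}F^2=\frac{1+\cos^\ell(2\varphi)}2.
\]
Let $\mu_1$ have density $(1+F)/(1+\bar F)$ with respect to $\mu_0$. Then $\E_{\mu_0}F=o(1)$ and $\E_{\mu_1}F=1/2+o(1)$.

Fix both inputs outside one block. What remains is an $(\eps_1,n^{-C})$-DP protocol on $d$-bit inputs. Let $\nu_b$ be its transcript law when the block encodes a pair drawn from $\mu_b$. Then
\[
\nu_1(t)=\nu_0(t)\,\frac{1+\E_{\mu_0}[F\mid t]}{1+\bar F}.
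\]
Lemmas~\ref{lem:regular} and~\ref{lem:kernels} now give
\[
\|\nu_1-\nu_0\|_1\le2\,\E_{t\sim\nu_0}\bigl|\E_{\mu_0}[F\mid t]\bigr|=O(n^{-2}).
\]
Change the blocks from $\mu_0$ to $\mu_1$ one at a time. It follows that the output laws under $\mu_0^{\otimes N}$ and $\mu_1^{\otimes N}$ are at distance $O(1/n)$.

By Chebyshev's inequality, with probability $1-o(1)$ the correct answer is at most $rN/8$ under the first distribution and at least $3rN/8$ under the second. Consider whether the output is below $rN/4$. Under one of the two distributions, the output is wrong by at least $rN/8$ with probability at least $1/2-o(1)$. Finally, $rN=\Omega(n)$.
\end{proof}

\section{A Standard Statistic and the Limits of the Advantage}
\label{sec:top}

\subsection{The most popular item}

Let each record be a vector in $\{0,1\}^k$, listing the items that one person approves. The count of the most popular item is
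\[
\Top(x,y)=\max_{1\le j\le k}\sum_{i=1}^n(x_{ij}+y_{ij}).
\]
It has sensitivity one.

\begin{theorem}
\label{thm:top}
Let $0<\eps<1$, let $n\ge2$, and let $k$ exceed an absolute constant. There is a pure $\eps$-RR-QDP protocol for $\Top$ with error
\[
O\bigl(k^{3/4}\log^{3/2}(nk)/\eps\bigr).
\]
Every classical pure $\eps$-DP protocol for $\Top$ has error $\Omega(\min\{n,k/\eps\})$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} We may assume $\eps\ge1/n$, since error $2n$ is trivial. Each party adds Gaussian noise to its $k$ counts and rounds them into $\{0,\dots,n\}$. The counts have $\ell_2$ sensitivity $\sqrt k$, so a standard deviation $\tau=O(\sqrt{k\log(1/\delta)}/\eps)$ gives $(\eps,\delta)$-DP~\cite[Thm.~A.1]{DR}.

Bob then finds and announces the largest sum of noisy counts. The algorithm of~\cite{DH} finds a maximum of $k$ values with probability at least $1/2$ using $O(\sqrt k)$ queries. He repeats it $\lceil\log_2n\rceil$ times and keeps the best value. Each query to Alice's counts costs $O(\log(nk))$ qubits, so $q=O(\sqrt k\log^2(nk))$.

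Set $\delta=4^{-q}\eps/n$ and apply Theorem~\ref{thm:purify} to both parties. Then $\eta\le1/n$ and $\tau=O(\sqrt{kq}/\eps)$. The output is clipped to $[0,2n]$, so blank mode and search failures add $O(1)$ to the error. The remaining error is $O(\tau\sqrt{\log k}+1)$.

\emph{Lower bound.} Let $I$ be the set of intersecting pairs $u,v\subseteq\{1,\dots,k\}$. Razborov~\cite{Raz92} gives constants $c_1,c_2>0$ and a distribution $\mu$ with $\mu(I)=1/4$ such that every rectangle $R$ satisfies
\[
\mu(R\cap I)\ge c_1\mu(R\setminus I)-e^{-c_2k}.
\]
Let $s=\min\{n,\lfloor c_2k/(4\eps)\rfloor\}$. Give Alice $s$ copies of $u$ and Bob $s$ copies of $v$, and set all other records to zero. Then $\Top=2s$ on $I$, and $\Top\le s$ off $I$.

By~\eqref{eq:rect} and group privacy, a transcript $t$ has probability
\[
\Pr[t\mid0,0]\;e^{2\eps s}\,a_t(u)\,b_t(v)
\]
for some functions $a_t,b_t$ with values in $[0,1]$. The product $a_tb_t$ is an average of indicators of rectangles. Let $E$ be the event that the output is below $3s/2$. Summing Razborov's inequality over the transcripts in $E$ gives, for $(u,v)\sim\mu$,
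\[
\Pr[E\cap I]\ge c_1\Pr[E\setminus I]-e^{-c_2k/2}.
\]
Let $\xi$ be the probability that the output is wrong by at least $s/2$. Then $\xi\ge c_1(3/4-\xi)-e^{-c_2k/2}$. So $\xi=\Omega(1)$, and the error is $\Omega(s)$.
\end{proof}

\subsection{Quantum lower bounds}

The next bound is a privacy analogue of the factorization bounds for quantum communication~\cite{Raz03,LS}.

\begin{proposition}
\label{prop:trace}
Consider a pure $\eps$-RR-QDP protocol. Let $\mathcal X$ and $\mathcal Y$ be sets of inputs within $s$ records of some $x_0$ and $y_0$, respectively. For a set $E$ of outputs, let $P_{xy}=\Pr[\text{output}\in E\mid x,y]$. Then the matrix $P$ on $\mathcal X\times\mathcal Y$ has trace norm at most $e^{2\eps s}\sqrt{|\mathcal X||\mathcal Y|}$.
\end{proposition}

\begin{proof}
We use the operator representation of strategies of Gutoski and Watrous~\cite{GW}. The honest strategies are represented by positive operators $\mathsf A_x$ and $\mathsf B_y$ with $\Tr(\mathsf A_x\mathsf B_y)=1$. There are operators $0\preceq\mathsf B'_y\preceq\mathsf B_y$ with $P_{xy}=\Tr(\mathsf A_x\mathsf B'_y)$. Up to normalization and transposition, $\mathsf A_x$ is the final state of an adversary who sends halves of maximally entangled states and keeps all replies. The same holds for $\mathsf B_y$.

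Privacy therefore gives $\mathsf A_x\preceq e^{\eps s}\mathsf A_{x_0}$ and $\mathsf B'_y\preceq e^{\eps s}\mathsf B_{y_0}$. So we can write
\[
\mathsf A_x=\mathsf A_{x_0}^{1/2}S_x\mathsf A_{x_0}^{1/2},\qquad
\mathsf B'_y=\mathsf B_{y_0}^{1/2}T_y\mathsf B_{y_0}^{1/2},
\]
with $0\preceq S_x,T_y\preceq e^{\eps s}I$. The matrix $L=\mathsf A_{x_0}^{1/2}\mathsf B_{y_0}^{1/2}$ has Frobenius norm $1$, and $P_{xy}$ is the Frobenius inner product of $S_xL$ and $LT_y$. Thus $P$ is a product of two matrices of Frobenius norms at most $e^{\eps s}\sqrt{|\mathcal X|}$ and $e^{\eps s}\sqrt{|\mathcal Y|}$.
\end{proof}

\begin{corollary}
\label{cor:limits}
Pure $\eps$-RR-QDP protocols satisfy the following lower bounds.
\begin{enumerate}
\item Let $\zeta=1$, $\ell=\lfloor n/2\rfloor$ and $F(u,v)=(-1)^{u\cdot v}$. If $\eps\le1/20$, the error for $f_F$ is $\Omega(n)$.
\item For $\eps<1$ and large $k$, the error for $\Top$ is $\Omega(\min\{n,\sqrt k/\eps\})$.
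\end{enumerate}
\end{corollary}

\begin{proof}
For the first claim, suppose the error is at most $r/4$. Let $P_{uv}$ be the probability of a positive output on $(\Enc u,\Enc v)$. By Markov's inequality, $F(u,v)(2P_{uv}-1)\ge1/2$ for all $u,v$. The matrix $F$ has spectral norm $2^{\ell/2}$. Averaging over $u,v$ and using Proposition~\ref{prop:trace} gives $1/2\le(2e^{2\eps n}+1)2^{-\ell/2}$, which fails for large $n$.

For the second, use the inputs from the lower bound in Theorem~\ref{thm:top}, for any $1\le s\le n$. If the error is at most $s/20$, the probability of an output below $3s/2$ is entrywise within $1/10$ of the disjointness matrix. Restrict to sets of size $\lfloor k/4\rfloor$. There, every such approximation has trace norm at least $2^{\Omega(\sqrt k)}$ times its number of rows~\cite{Raz03}. This contradicts Proposition~\ref{prop:trace} when $s$ is at most a small constant times $\sqrt k/\eps$.
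\end{proof}

\section{Discussion}
\label{sec:discussion}

\subsection{Interpreting the Advantage}

In~\cite{AK}, privacy rests on the receiver's obligation to return a state undisturbed. Here it rests on the number of qubits that the honest party sends, which a cheater cannot change. Theorem~\ref{thm:purify} also applies to classical messages. The advantage arises because the relevant quantum conversations are shorter than the classical ones. Proposition~\ref{prop:trace} shows that a related, weaker condition on the trace norm is necessary.

\subsection{The Role of $\delta$}

The restrictions on $\delta$ in our classical bounds cannot be dropped. Sending the output of $M_\eps$ in the clear estimates $f_n^{\rm or}$ with constant error and $\delta=e^{-\Omega(\eps n)}$. Doing so in every block estimates $f_n^{\cos}$ with error $O(\sqrt{n\log n})$, at an inverse-polynomial $\delta$ larger than $n^{-C}$. Sending Gaussian counts estimates $\Top$ with error $O(\sqrt{k\log k\log(1/\delta)}/\eps)$. We do not know whether constant versus linear error is possible when the classical $\delta$ is inverse polynomial.

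\section{Conclusion}
\label{sec:conclusion}

Under pure privacy, the largest gap between quantum and classical two-party accuracy is constant versus linear, and it is attained against malicious parties. For some functions, the classical loss is therefore entirely due to classical communication. For the coded inner product at small $\eps$, the loss persists with quantum communication. The top count lies between these cases: for $n\ge k/\eps$, its quantum error is between $k^{1/2}/\eps$ and $k^{3/4}/\eps$ up to logarithmic factors. We leave the correct exponent open.

\end{document}
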